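\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath,amssymb,times}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\vskip\belowdisplayskip}

\begin{document}

\title{Incomplete Lineage Sorting:\\ Consistency of GLASS From Neighboring Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mossel and Roch that the GLASS method
recovers a species tree from sufficiently many unlinked gene trees. The proof
lists the species from left to right and follows only the lineages of
neighbors. It uses no induction and no outside result on clustering. It yields
the full convergence rate and the full tolerance to estimation error, with
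slightly better constants.
\end{abstract}

\section{Introduction}

The genealogy of a gene need not have the same shape as the phylogeny of the
species that carry it. Two lineages may pass through an ancestral population
without coalescing, and one of them may then join a more distant relative
first. This effect, \emph{incomplete lineage sorting}, can be so strong that
the most probable gene tree has the wrong topology~\cite{DR06}. A vote among
many genes is then misleading.

Mossel and Roch~\cite{MR10}, building on work of Takahata~\cite{Tak89} and
Rosenberg~\cite{Ros02}, avoided this difficulty with the Global LAteSt Split
(GLASS) method. It records, for each pair of populations, the most recent
coalescence seen at any locus, and applies single-linkage clustering to these
times. Their main theorem is that GLASS is \emph{statistically consistent}.
With $n$ populations, $k$ loci, and branches at least $\mu$ coalescent units
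long, it errs with probability at most $(n-1)e^{-k\mu}$. Population sizes and
sample sizes are arbitrary, and a similar bound holds when the times are known
only approximately. Liu, Yu and Pearl~\cite{LYP10} proved consistency at an
exponential rate for an equivalent estimator, the maximum tree.

Two routes to the theorem should be compared with ours. The proof
in~\cite{MR10} imposes a condition on all pairs of clades and shows, by
induction along the run of the algorithm, that each new cluster is a clade. Its
inductive step places the two merged clusters relative to their common ancestor
and finds a third cluster that would have been preferred. Alternatively, one
can note that all the recorded times converge to the divergence times, and
appeal to a stability theorem for single linkage of the kind proved
in~\cite{CM10}. That route leaves the combinatorial work to the stability
theorem. Moreover, controlling every pair costs a factor of order $n^2$ in place
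of $n-1$ (see Section~\ref{section:consistency}).

Here we number the leaves of the species tree from left to right, so that
\emph{every clade is an interval}. To see that an interval lies in one cluster,
it is enough to look at neighboring leaves. Each clade can therefore be checked
on its own, at a single step of the algorithm, without knowing whether any
other clade has been found. The same $n-1$ neighboring pairs serve for all
clades, and one union bound gives the theorem with its rate.

The ingredients have precedents. The estimate for two lineages is the one used
in~\cite{MR10}. Describing an ultrametric tree by the distances between
consecutive leaves is the well-known comb representation; see~\cite{LU17}, and
see~\cite{HP13} for the sets of pairs that determine such a tree. Analyzing
single linkage by showing that a set is connected inside and separated from the
outside is also standard~\cite{Har81,CD10}. Our contribution is to combine these
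into a simpler proof for GLASS. None of the cited results is assumed.

\paragraph{Organization.} Sections~\ref{section:setup} and~\ref{section:glass}
recall the model and the method. The proof of the main theorem consists of
Proposition~\ref{prop:sufficient} in Section~\ref{section:sufficient} and
Proposition~\ref{prop:consistency} in Section~\ref{section:consistency}.
Section~\ref{section:noisy} treats inexact times, and
Section~\ref{section:general} records two extensions.

\section{Basic Setup}\label{section:setup}

The model is that of~\cite{MR10}. Time is counted in generations, backwards
from the present.

\paragraph{Species tree.} Let $S$ be a rooted binary tree whose leaf set $L$
consists of $n \geq 3$ populations at time $0$. (For smaller $n$ there is only
one topology.) The \emph{clade} $C_v$ of a node $v$ is the set of leaves at or
below $v$. The branch above $v$ has:
\begin{itemize}
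\item a population size $N_v$ and a duration $t_v > 0$;
\item a length $\tau_v = t_v/(2N_v)$ in coalescent units;
\item an upper end at time $h_v$, the time of the parent of $v$.
\end{itemize}
The branch above the root never ends, and for it $h_v = +\infty$. Call a node
\emph{internal} if it is neither a leaf nor the root. There are $n-2$ such
nodes, and we put
\begin{equation*}
\mu = \min_{v\ \mathrm{internal}} \tau_v,
\qquad
m = \min_{v\ \mathrm{internal}} t_v.
\end{equation*}
In~\cite{MR10} these minima include the leaves. Omitting the leaves can only
strengthen the statements below.

\paragraph{Gene trees.} At each locus $i = 1,\ldots,k$, a nonempty finite set
$\M^{(i)}_r$ of alleles is sampled from each population $r$. Their lineages move
up $S$, and two lineages can coalesce only while they are in the same branch.
Write $\D^{(i)}_{ab}$ for the time at which alleles $a$ and $b$ coalesce. For
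distinct $r,s \in L$, let
\begin{equation*}
\D_{rs} = \min\left\{ \D^{(i)}_{ab}\ :\ 1 \leq i \leq k,\
a \in \M^{(i)}_r,\ b \in \M^{(i)}_s \right\}.
\end{equation*}
Lineages from $C_v$ meet no outside lineage before time $h_v$, so
\begin{equation}\label{eq:separation}
\D_{rs} \geq h_v \qquad \text{whenever } r \in C_v,\ s \notin C_v.
\end{equation}

\paragraph{Stochastic model.} The loci are independent. At each locus, every
pair of lineages in the branch above $v$ coalesces at rate $1/(2N_v)$ per
generation, independently of the other pairs. The rate at which two given
lineages coalesce is thus unaffected by their mergers with other lineages. If
they are distinct on entering the branch, they are still distinct $x \leq t_v$
generations later with probability $e^{-x/(2N_v)}$.

\paragraph{Inference problem.} The task is to find the rooted topology of $S$,
that is, its set of clades, from the times $\D^{(i)}_{ab}$. Statistical
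consistency means that, for every $S$, the probability of a wrong answer
vanishes as $k \to +\infty$.

\section{Species Tree Estimation}\label{section:glass}

\paragraph{Inference method.} Let $d = (d_{rs})$ be a symmetric array of real
numbers indexed by pairs of distinct leaves. \emph{Single linkage} on $d$ starts
with $n$ singleton clusters. The \emph{cost} of merging two clusters $A$ and $B$
is
\begin{equation*}
\min\{ d_{rs}\ :\ r \in A,\ s \in B \}.
\end{equation*}
The algorithm performs a cheapest merge, with any rule for ties, and repeats
until $L$ is the only cluster. It \emph{returns $S$} if the clusters that appear
along the way are exactly the clades of $S$. GLASS is single linkage on
$d = \D$.

\section{Sufficient Condition}\label{section:sufficient}

Draw $S$ in the plane and name its leaves $1,\ldots,n$ from left to right. Every
clade is then an interval. Let $v_j$ be the most recent common ancestor of the
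\emph{neighbors} $j$ and $j+1$. The numbering is used only in the analysis, and
the algorithm does not know it.

Our condition is
\begin{equation*}
(\dagger) \qquad d_{j,j+1} < h_{v_j} \quad \text{for } j = 1,\ldots,n-1.
\end{equation*}
For $d = \D$, it asks that each pair of neighbors show a coalescence, at some
locus, in the first branch they share. We allow any $d \geq \D$ (entry by entry)
for use in Section~\ref{section:noisy}.

\begin{proposition}[Sufficient Condition]\label{prop:sufficient}
If $d \geq \D$ and $(\dagger)$ holds, then single linkage on $d$ returns $S$.
\end{proposition}
\begin{proof}
Fix a clade $C_v \neq L$, and stop the algorithm just before it first joins a
leaf in $C_v$ to a leaf outside $C_v$. By (\ref{eq:separation}), the coming merge
costs at least $h_v$. It is a cheapest merge, so any two leaves $r,s$ with
$d_{rs} < h_v$ already share a cluster. This applies to all neighbors $j,j+1$ in
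$C_v$, because $v_j$ is at or below $v$ and hence
\begin{equation*}
d_{j,j+1} < h_{v_j} \leq h_v.
\end{equation*}
So the interval $C_v$ lies in one cluster. That cluster has no outside leaf yet,
and therefore equals $C_v$.

Thus every clade appears as a cluster, $L$ being the last. There are $2n-1$
clades and $2n-1$ clusters, so no other cluster appears.
\end{proof}

\section{Statistical Consistency}\label{section:consistency}

\paragraph{Consistency.} The next statement contains the main theorem
of~\cite{MR10} and its rate (Propositions 2 and 3 there).

\begin{proposition}[Consistency \& Rate]\label{prop:consistency}
For every species tree and all sample sizes,
\begin{equation*}
\prob[\,\mathrm{GLASS\ does\ not\ return\ } S\,] \leq (n-2)\,e^{-k\mu}.
\end{equation*}
Hence the method is statistically consistent, and its error probability is at
most $\eps$ as soon as $k \geq \mu^{-1}\ln((n-2)/\eps)$.
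\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:sufficient} with $d = \D$. For one index $j$ the node
$v_j$ is the root, and the inequality in $(\dagger)$ is automatic. For each of
the other $n-2$ indices, select in advance one allele from $j$ and one from $j+1$
at every locus. The inequality can fail only if all $k$ selected pairs cross the
branch above $v_j$ without coalescing. This event, which we call $F_j$, has
probability $e^{-k\tau_{v_j}} \leq e^{-k\mu}$. Now sum over $j$.
\end{proof}

This completes the proof of the main theorem. The rest of the section concerns
the form of the bound.

\paragraph{Rates.} The exponent cannot be improved in general: for three
populations with one allele each, the error probability is exactly
$\frac{2}{3}e^{-k\mu}$~\cite{Roc12}. The argument in~\cite{MR10} also displays the
lower bound $(1-e^{-k\mu})^{n-1}$ on the probability of success. The same events
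$F_j$ give this as well.

\begin{proposition}[Rate: Product Form]\label{prop:product}
GLASS returns $S$ with probability at least
\begin{equation*}
\prod_{v\ \mathrm{internal}} \left(1 - e^{-k\tau_v}\right)
\geq \left(1 - e^{-k\mu}\right)^{n-2}.
\end{equation*}
\end{proposition}
\begin{proof}
Each internal node equals $v_j$ for exactly one $j$, namely the last leaf in the
clade of its left child. Generate the $k$ gene trees together, one branch of $S$
at a time, treating each branch after those below it. Whatever has happened
before the turn of the branch above $v_j$, the pairs selected for $j$ enter it
uncoalesced. So $F_j$ has conditional probability $e^{-k\tau_{v_j}}$, and it is
decided during that turn. The $F_j$ are therefore independent, and GLASS succeeds
if none of them occurs.
\end{proof}

\paragraph{Neighbors v. all pairs.} Asking \emph{every} pair of leaves to
coalesce in its first shared branch would not give a bound linear in $n$. To see
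this, take a caterpillar with $\tau_v = \mu$ at all internal nodes and one allele
per population. There are $\binom{n-1}{2}$ pairs that meet below the root, and
each fails at all loci with probability $e^{-k\mu}$. Two given pairs both fail at
a given locus with probability strictly less than $e^{-\mu}$, since one of them
may succeed while no other coalescence occurs below the root. By the Bonferroni
inequalities, some pair fails at all loci with probability
\begin{equation*}
\left(\binom{n-1}{2} + o(1)\right) e^{-k\mu} \qquad \text{as } k \to +\infty.
\end{equation*}
For $n \geq 5$ this eventually exceeds $(n-1)e^{-k\mu}$.

In the arXiv version of~\cite{MR10}, the sufficient condition $(\star)$ covers
all pairs of clades, single leaves included, whereas the probability estimate
follows one pair per branching and locus. By the example, that condition has to
be weakened to obtain the stated rate, although consistency is unaffected.
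Condition $(\dagger)$ is such a weakening.

\section{Tolerance to Estimation Error}\label{section:noisy}

Suppose now that GLASS receives estimates $\hD^{(i)}_{ab}$ with
\begin{equation*}
\left|\hD^{(i)}_{ab} - \D^{(i)}_{ab}\right| \leq \delta
\qquad \text{for all } i,a,b,
\end{equation*}
and clusters the corresponding minima $\hD_{rs}$. The errors may depend on the
gene trees in any way. The following contains Proposition 6 of~\cite{MR10}.

\begin{proposition}[Consistency \& Rate: Inexact Times]\label{prop:noisy}
Let $\delta < m/2$ and $\Lambda = 1 - 2\delta/m$. Then
\begin{equation*}
\prob[\,\mathrm{GLASS\ does\ not\ return\ } S\,] \leq (n-2)\,e^{-k\mu\Lambda}.
\end{equation*}
Hence consistency persists, and the error probability is at most $\eps$ as soon
as $k \geq (\mu\Lambda)^{-1}\ln((n-2)/\eps)$.
\end{proposition}
\begin{proof}
Adding a constant to all entries does not change which merges are cheapest. We
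may therefore take $d = \hD + \delta$, which satisfies
$\D \leq d \leq \D + 2\delta$. By Proposition~\ref{prop:sufficient}, GLASS returns
$S$ provided that $\D_{j,j+1} < h_{v_j} - 2\delta$ for all $j$. This is automatic
at the root. If $v = v_j$ is internal, it can fail only if all $k$ selected pairs
stay uncoalesced for the first $t_v - 2\delta$ generations of the branch above
$v$. That has probability
\begin{equation*}
e^{-k\tau_v(1 - 2\delta/t_v)} \leq e^{-k\mu\Lambda},
\end{equation*}
and we sum over $j$ as before.
\end{proof}

\section{Generalization}\label{section:general}

The coalescent entered the proof of Proposition~\ref{prop:consistency} only
through the probability that two lineages cross one branch without merging.
Consider any model of independent loci in which (\ref{eq:separation}) holds.
Suppose that, at each locus, each pair of neighbors shows a coalescence in its
first shared branch with probability at least $p > 0$. The same union bound shows
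that GLASS errs with probability at most $(n-2)(1-p)^k$. This allows, for
instance, population sizes that vary along a branch or from one locus to another.

Proposition~\ref{prop:sufficient} used the assumption that $S$ is binary only in
its final count. If nodes may have more than two children, clades are still
intervals, and at least one $v_j$ is still the root. The bounds of
Propositions~\ref{prop:consistency} and~\ref{prop:noisy} then apply to the
probability that some clade of $S$ is missing from the output.

\end{document}
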